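\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Relationship Between the Rank of the Neighborhood Pattern Similarity Matrix and the Number of Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how many roles of a directed graph can be carried by a Neighborhood Pattern Similarity matrix of given rank. For an ideal graph with $q$ roles, it is known that the rank $r$ is at most $q$, and that the rows of a low-rank factor form $q$ clusters even when $r<q$. We prove that a pair $(r,q)$ occurs if and only if $r\le q\le Q(r)$, where $Q(1),\dots,Q(8)$ are $1,3,5,11,17,31,49,79$ and $Q(r)=4Q(r-3)+5$ afterwards. Thus $Q(r)$ has order $2^{2r/3}$, whereas the order for undirected graphs is $2^{r/2}$. We also show that the clusters are stable under perturbations for all these pairs.
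\end{abstract}

\section{Introduction}

A large directed network can often be summarized by a small role graph, whose nodes stand for groups of nodes with the same connection pattern. Finding these groups is the role extraction problem. An indirect way to solve it is to compute a node similarity matrix and to cluster the rows of a low-rank factor of that matrix. Browet and Van Dooren \cite{BVD} proposed to do so with the neighborhood pattern similarity measure.

Marchand, Gallivan, Huang and Van Dooren \cite{MGHV} justified this approach for ideal graphs, in which nodes with the same role have the same parents and the same children. Their main result \cite[Theorem 3.2]{MGHV} states that, for a graph with $q$ roles, the similarity matrix has rank $r\le q$ and the rows of its factor form exactly $q$ clusters. They also gave an example with $r=2$ and $q=3$. Barbarino, Noferini and Van Dooren \cite{BNV} extended the analysis to stochastic block models. Their bound on the clustering error assumes $r=q$, and for $r<q$ they suggest trying $r,r+1,r+2,\dots$ clusters in turn. The spectrum reveals $r$, while the clustering step needs $q$, and neither paper says how far apart these numbers can be.

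For undirected graphs, this is a classical question. Kotlov and Lov\'asz \cite{KL} proved that a graph of rank $r$ without twins has $O(2^{r/2})$ nodes and that this order is attained. Ghorbani, Mohammadian and Tayfeh-Rezaie \cite{GMT} brought the upper bound within a factor of about $8$ of the known constructions. Haemers and Peeters \cite{HP} considered square $\{0,1\}$-matrices with distinct rows and distinct columns, and showed that the order $2^{r/2}$ persists for symmetric ones. Kupavskii and Weltge \cite{KW} and Kupavskii and Tsarev \cite{KT} obtained sharp bounds on the product of the numbers of distinct rows and columns of a $\{0,1\}$-matrix of given rank. Directed roles pose a different problem, because a role matrix $B$ may have repeated rows and repeated columns, and the relevant rank is that of $[B~B^T]$. We are not aware of an earlier bound for this problem other than the elementary $q\le 2^r-1$.

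In this paper, we strengthen the theorem of \cite{MGHV} by finding the exact range of $q$ for every rank $r$ (Theorem~\ref{thm:main}). The largest value is close to $2\cdot2^{2r/3}$, so $q$ directed roles can be recovered from about $\frac32\log_2q$ dimensions, and not from fewer. We take from \cite{KL} the idea of passing to a largest subgraph of smaller rank and applying Plotkin's count to the remaining nodes. In the directed case, this step can lower the rank by three and merge four roles. To obtain an exact bound in every rank, we replace the spherical code estimates of \cite{KL,GMT} by a Littlewood--Offord recursion, combined with the results of \cite{KW,KT}. Lastly, we give a perturbation bound that does not require $r=q$.

\section{Role Extraction Problem}

In this section, we recall the setting of \cite{MGHV}, restate it geometrically, and collect the counting tools used later.

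\subsection{Ideal Graphs and the Similarity Matrix}

A matrix $B\in\{0,1\}^{q\times q}$ is a \textbf{minimal role matrix} if the rows of $[B~B^T]$ are nonzero and distinct. For $\{0,1\}$-vectors, this is the same as pairwise linear independence. An \textbf{ideal graph} has an adjacency matrix
\[
A=(PZ)B(PZ)^T\in\{0,1\}^{n\times n},
\]
where $P$ is a permutation matrix and $Z$ is block diagonal, with all-ones columns of lengths $n_1,\dots,n_q\ge1$ as its blocks. We write $n_{\min}=\min_i n_i$. The similarity matrices are defined by
\begin{equation}\label{eq:S}
S_0=0,\qquad S_{k+1}=A(I+\beta^2S_k)A^T+A^T(I+\beta^2S_k)A .
\end{equation}
We allow $k=\infty$ whenever $\beta$ is such that this sequence converges.

\subsection{Role Matrices as Point Configurations}

The radical of a bilinear form $\ip{\cdot}{\cdot}$, not necessarily symmetric, is the set of $v$ such that both $\ip{v}{\cdot}$ and $\ip{\cdot}{v}$ vanish.

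\begin{definition}
A \textbf{configuration} of dimension $r$ consists of a real $r$-dimensional vector space $E$, a bilinear form on $E$ with zero radical, and a finite spanning set $X\subset E$ such that $0\in X$ and $\ip{x}{y}\in\{0,1\}$ for all $x,y\in X$.
\end{definition}

\begin{lemma}\label{lem:dict}
There is a minimal role matrix $B$ of order $q$ with $\rank[B~B^T]=r$ if and only if there is a configuration of dimension $r$ with $q+1$ points.
\end{lemma}
\begin{proof}
Given $B$, the form $x^TBy$ on $\R^q$ has a radical of dimension $q-r$. In the quotient by this radical, the unit vectors are nonzero and distinct, by minimality. Together with $0$ they form a configuration. Conversely, given a configuration, let $B=(\ip{x}{y})_{x,y\in X\setminus\{0\}}$. The linear map $x\mapsto(\ip{x}{y},\ip{y}{x})_{y\in X\setminus\{0\}}$ is injective on $E$. Hence the rows of $[B~B^T]$ are nonzero and distinct, and they span a space of dimension $r$.
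\end{proof}

For $x\in X$, we call the functional $\ip{x}{\cdot}$ the \emph{row} of $x$ and $\ip{\cdot}{x}$ its \emph{column}. A point is determined by its row and its column. Transposing the form exchanges the two notions. We let $a$ and $b$ be the numbers of distinct rows and columns, including the zero ones. The kernels
\[
U=\{v:\ip{v}{\cdot}=0\},\qquad U'=\{v:\ip{\cdot}{v}=0\}
\]
have the same dimension $s$, and $U\cap U'=\{0\}$. We put
\[
\rho=r-s,\qquad t=r-2s\ge0 .
\]
The nonempty intersections of $X$ with the cosets of $U$, $U'$ and $U+U'$ are called \emph{row fibers}, \emph{column fibers} and \emph{blocks}, respectively. A row fiber consists of all points with a given row. Points in different blocks have different rows and different columns.

\subsection{Counting Tools}

We use two known theorems. Let $W(d)=d(2^d+2)$.

\begin{theorem}[\cite{KW}, {\cite[Theorem 3]{KT}}]\label{thm:KW}
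Let $\mathcal A,\mathcal B\subset\R^d$ both span $\R^d$, with $x^Ty\in\{0,1\}$ for all $x\in\mathcal A$ and $y\in\mathcal B$. Then $|\mathcal A||\mathcal B|\le(d+1)2^d$. If moreover $|\mathcal A|,|\mathcal B|\ge d+2$, then $|\mathcal A||\mathcal B|\le W(d)$.
\end{theorem}

\begin{theorem}[Erd\H{o}s \cite{E}]\label{thm:LO}
An equation $\sum_{i=1}^m w_i\xi_i=c$ with nonzero real coefficients $w_i$ has at most $\binom{m}{\lfloor m/2\rfloor}$ solutions $\xi\in\{0,1\}^m$.
\end{theorem}

We also use two elementary observations.
\begin{itemize}
\item[(O1)] If a family of affine functions separates the points of a $d$-dimensional affine space, then $d$ of them form coordinates $\xi_1,\dots,\xi_d$. So there are at most $2^d$ points at which all the functions take values in $\{0,1\}$. If there are exactly $2^d$, these points form a cube, and each function is $0$, $1$, some $\xi_i$ or some $1-\xi_i$.
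\item[(O2)] If $x,x',y\in X$ and $\ip{y}{x-x'}\ne0$, then this number is $1$ or $-1$, and $\ip{y}{x}$ is $1$ or $0$ accordingly.
\end{itemize}
The rows separate the points of each coset of $U$, so by (O1) and symmetry every fiber has at most $2^s$ points. The next lemma improves (O1) when every direction is detected by many of the functions.

\begin{lemma}\label{lem:Lambda}
Consider finite lists of affine functions on a $d$-dimensional affine space, with repetitions allowed, such that along every nonzero direction more than a third of the functions are nonconstant. Let $\Lambda(d)$ be the largest possible number of points at which all the functions take values in $\{0,1\}$. Then $\Lambda(d)\le1,2,4,6,10,20$ for $d=0,\dots,5$, respectively, and for all $d$
\begin{equation}\label{eq:Lambda}
(d+1)\Lambda(d)^2\le\tfrac{25}{8}\,4^d .
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis passes to affine subspaces, so $\Lambda(d)\le2\Lambda(d-1)$. Choose coordinates from the list. Each coordinate has a nonzero coefficient in more than a third of the functions. Hence some function $f$ involves $j>d/3$ coordinates. We apply Theorem~\ref{thm:LO} to these $j$ coordinates together with the value of $f$. Fixing the $j$ coordinates leaves a subspace of dimension $d-j$, so
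\begin{equation}\label{eq:rec}
\Lambda(d)\le\max_{d/3<j\le d}\binom{j+1}{\lfloor (j+1)/2\rfloor}\Lambda(d-j).
\end{equation}
In particular, $\Lambda(3)\le6$.

Suppose that $d=4$ and that there are at least $11$ points. They span the space affinely, by (O1). Take one of them as the origin, and replace $f$ by $1-f$ where necessary, so that all the functions are linear. Since $7\cdot11>W(4)=72$, Theorem~\ref{thm:KW} allows at most six distinct functions, counting zero. So, besides zero and four coordinates, there is at most one function $f$. If $f$ involves all four coordinates, there are at most $\binom52=10$ points. Otherwise we may assume that $f$, if present, does not involve $\xi_4$. Choose $w\ne0$ in the span of $e_1,e_2$ with $f(w)=0$. No function is nonconstant along two of the directions $w,e_3,e_4$, which contradicts the hypothesis. Thus $\Lambda(4)\le10$, and $\Lambda(d)\le20,40,80$ for $d=5,6,7$. This proves \eqref{eq:Lambda} for $d\le7$.

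For $d\ge8$ we use induction and \eqref{eq:rec}, where now $j\ge3$. The numbers $c_j=2^{-j}\binom{j+1}{\lfloor (j+1)/2\rfloor}$ are nonincreasing and satisfy $c_j^2\le 8/(\pi(j+1))<2.55/(j+1)$. If $d-j\ge3$, then $(j+1)(d-j+1)\ge4(d-2)>2.55(d+1)$, and \eqref{eq:Lambda} follows. If $d-j\le2$, it is enough that $(d+1)c_{d-2}^2\le25/8$. For $d=8,9$ this follows from $c_6=35/64$, and for $d\ge10$ from $2.55\cdot11/9<25/8$.
\end{proof}

\section{Analysis of the Rank and the Number of Roles}

In this section, we state the main theorem, construct the extremal role structures, and prove that no larger ones exist.

\subsection{The Ideal Graph Case}

Define
\[
\big(F(0),\dots,F(8)\big)=(1,2,4,6,12,18,32,50,80),\qquad F(r)=4F(r-3)+2\quad(r\ge9),
\]
and $Q(r)=F(r)-1$. In closed form, for $j\ge0$,
\[
Q(6+3j)=\frac{98\cdot4^j-5}{3},\qquad Q(7+3j)=\frac{152\cdot4^j-5}{3},\qquad Q(8+3j)=\frac{242\cdot4^j-5}{3}.
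\]

\begin{theorem}\label{thm:main}
Let $A=(PZ)B(PZ)^T$ be an ideal graph with a minimal role matrix of order $q$. For $1\le k\le\infty$, let $r=\rank S_k$ and $S_k=VV^T$ with $V\in\R^{n\times r}$.
\begin{itemize}
\item[(i)] The rank $r$ equals $\rank[B~B^T]$. Rows of $V$ in the same role are equal. Rows in different roles are not parallel and are at distance at least $\sqrt{n_{\min}}$.
\item[(ii)] The number $q$ of these clusters satisfies $r\le q\le Q(r)$.
\item[(iii)] Conversely, every pair of integers with $1\le r\le q\le Q(r)$ occurs for a weakly connected ideal graph, with any prescribed role sizes.
\end{itemize}
\end{theorem}

Apart from the distance bound, part (i) and the inequality $r\le q$ are the result of \cite{MGHV}. The upper bound in (ii) and its converse (iii) are the main new statements.

\begin{proof}[Proof of (i)]
By \eqref{eq:S}, $S_k=[A~A^T]\diag(M,M)[A~A^T]^T$ for some $M\succeq I$. So $\|c^TV\|_2\ge\|c^T[A~A^T]\|_2$ for every vector $c$, and the two sides vanish together. The rows of $V$ therefore satisfy the same linear relations as those of $[A~A^T]$, and are at least as far apart. Finally, $[A~A^T]$ arises from $[B~B^T]$ by repeating each row and each column at least $n_{\min}$ times and permuting.
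\end{proof}

By Lemma~\ref{lem:dict}, the other two parts are statements about the sizes of configurations.

\subsection{Extremal Role Structures}

The first construction below uses the simplex and the cube, which are extremal in \cite{KW}. The second is a directed counterpart of the doubling construction of \cite{KL}.

\begin{proof}[Proof of (iii)]
Call two nonzero points adjacent if $\ip{x}{y}=1$ or $\ip{y}{x}=1$. Call a configuration connected if the resulting graph is connected. For $r=0$ and $r=1$, take $X=\{0\}$ and $X=\{0,1\}\subset\R$. For $r=2s$ with $1\le s\le4$, take
\[
X=\{0,e_1,\dots,e_s\}\times\{0,1\}^s,\qquad \ip{(\alpha,\xi)}{(\alpha',\xi')}=\alpha^T\xi' .
\]
This configuration has $(s+1)2^s=F(r)$ points. It is connected, because every point with $\alpha\ne0$ is adjacent to $(0,\mathbf 1)$, and every other nonzero point is adjacent to some $(e_i,0)$.

Next, given a configuration $X\subset E$, define on $E\times\R^3$
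\[
\ip{(x,\xi,\eta,\zeta)}{(x',\xi',\eta',\zeta')}=\ip{x}{x'}+\xi\zeta'+\zeta\eta',
\]
\[
\hat X=\big(X\times\{0,1\}^2\times\{0\}\big)\cup\{(0,0,0,1),(0,1,0,1)\}.
\]
The radical is zero, $\hat X$ spans, and all values on $\hat X$ are $0$ or $1$. So $\hat X$ is a configuration with three more dimensions and $4|X|+2$ points. Every point with $(\xi,\eta)\ne(0,0)$ is adjacent to $(0,0,0,1)$, and every $(x,0,0,0)$ with $x\ne0$ is adjacent to some $(x',1,0,0)$. Thus $\hat X$ is connected. This step gives $F(r)$ points for $r=3,5,7$ and for all $r\ge9$.

It remains to obtain the intermediate sizes. Let $J$ be a nonempty, connected, linearly independent subset of a connected configuration. If $J$ does not span $E$, some point outside its span is adjacent to a point inside its span, and hence, by bilinearity, to a point of $J$. So $J$ extends to a connected basis. Every nonzero point is adjacent to a point of this basis, because the radical is zero. Every subset of $X$ that contains $0$ and the basis is therefore a connected configuration. These subsets have all sizes from $r+1$ to $F(r)$. The role sizes affect neither the rank nor the connectivity.
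\end{proof}

\subsection{A Smallest Counterexample}

To prove (ii), we must show that a configuration of dimension $r$ has at most $F(r)$ points. We write
\[
\gamma=2^{2/3},\qquad D(r)=F(r)-F(r-1),\qquad G(r)=F(r)-2F(r-2).
\]
The elementary estimates (A1)--(A5) on these sequences are proved in Appendix A.

Suppose that the bound fails, and take a counterexample of least dimension $r\ge1$. Deleting points other than $0$ and a basis, we may assume that
\[
N:=|X|=F(r)+1 .
\]
The form induces a nondegenerate pairing of the $\rho$-dimensional spaces $E/U$ and $E/U'$. So Theorem~\ref{thm:KW} gives $ab\le(\rho+1)2^\rho$. If $t=0$, then $N\le ab\le(s+1)2^s\le F(r)$ by (A3). Hence $t\ge1$, that is, $s<\rho$. Also,
\[
N\le2^s\min(a,b)\le2^s\big\lfloor\sqrt{(\rho+1)2^\rho}\big\rfloor .
\]
The last factor is $2,3,5,8,13,21$ for $\rho=1,\dots,6$, which excludes $r=1,2,3,4,6$. From now on, $r=5$ or $r\ge7$.

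Let $H$ be a hyperplane through $0$ containing as many points of $X$ as possible. Put $T=X\setminus H$ and $\tau=|T|$. Then $X\cap H$ spans $H$, since otherwise a point of $T$ could be added. Moreover,
\begin{equation}\label{eq:tau}
\text{every nonzero linear functional on $E$ is nonzero at $\tau$ or more points of $X$.}
\end{equation}

\subsection{Existence of a Large Hyperplane}

\begin{lemma}\label{lem:large}
In the counterexample, $\tau\le D(r)$.
\end{lemma}
\begin{proof}
Suppose that $\tau>D(r)$. Then $\tau>N/3$ by (A4), so no three nonzero functionals have disjoint supports on $X$. We have $\rho\ge3$ and $a\ge\rho+1$. If $a=\rho+1$, the nonzero images of $X$ in $E/U$ form a basis, and the dual basis has disjoint supports. So $a\ge\rho+2$, and likewise $b\ge\rho+2$.

Let $L$ be the largest size of a row or column fiber. For $0\ne w\in U$, the functional $\ip{\cdot}{w}$ is nonzero. By \eqref{eq:tau}, Lemma~\ref{lem:Lambda} therefore applies to the list $(\ip{y}{\cdot})_{y\in X}$ on each coset of $U$. The same holds with rows and columns exchanged. Together with Theorem~\ref{thm:KW}, this gives
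\begin{equation}\label{eq:spread}
ab\le W(\rho),\qquad L\le\Lambda(s),\qquad N\le L\min(a,b)\le L\big\lfloor\sqrt{W(\rho)}\big\rfloor .
\end{equation}
Recall from (A1) that $N>1.994\gamma^r$ when $r\ge6$.

\medskip\noindent\emph{Case 1: $s\le4$.}
Here $\Lambda(s)\le\gamma^{s+1}$. If $\rho\ge6$, then \eqref{eq:spread} and (A2) give $N\le1.19\gamma^{r+1}<1.9\gamma^r$, which is false. For $\rho\le5$, the possibilities are
\[
\begin{array}{c|ccccccc}
(\rho,s)&(3,2)&(4,1)&(5,0)&(4,3)&(5,2)&(5,3)&(5,4)\\\hline
\text{bound \eqref{eq:spread}}&20&16&13&48&52&78&130\\
N&19&19&19&51&51&81&131
\end{array}
\]
Only $(3,2)$ and $(5,2)$ remain. In both, $\tau\ge7$ and, assuming $a\le b$, we have $N\ge4a-1$. So every row fiber has four points, except for at most one fiber with three.

By (O1), a fiber with four points is a parallelogram whose sides $v_1,v_2$ form a basis of $U$. Each row is nonzero on at most one of $v_1,v_2$, and its value there is $\pm1$. The two rows that serve as coordinates on this fiber show that every row fiber lies in a translate of the parallelogram. Thus, for each $i$, at least $N-3$ points $x\in X$ have $x+v_i\in X$ or $x-v_i\in X$.

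By (O2), two points $y,y'$ with $\ip{y}{v_i}=\ip{y'}{v_i}\ne0$ have rows that agree at all these $x$. Since $\tau>3$, their rows are equal. So each of the two sets $\{y\in X:\ip{y}{v_i}=\pm1\}$ has at most four points, and both are nonempty because $\tau\ge7$. If $c_1v_1+c_2v_2\in X$, it follows that $c_i$ and $-c_i$ both lie in $\{0,1\}$. The row fiber of $0$ is therefore $\{0\}$, a contradiction.

\medskip\noindent\emph{Case 2: $s\ge5$ and $t=1$.}
By \eqref{eq:spread} and (A2), $L>1.67\gamma^s$, so $L\ge\max(17,s+2)$. By symmetry, let $Y$ be a row fiber of size $L$, and let $d\le s$ be the dimension of its affine hull. Restrict the rows to this hull and take a point of $Y$ as its origin. Replace each restriction $f$ by $1-f$ if it does not vanish at that point. We obtain $m$ distinct linear functions, including zero, which span the dual space. We claim that
\begin{equation}\label{eq:rows}
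a\le2^{s+1-d}m .
\end{equation}
Indeed, the rows are functionals on the $(s+1)$-dimensional space $E/U'$, into which the hull of $Y$ injects. If its image avoids $0$, there are at most $2m$ restrictions, and by (O1) each comes from at most $2^{s-d}$ rows. If its image contains $0$, then $f$ and $1-f$ cannot both be restrictions. There are then at most $m$ restrictions, each coming from at most $2^{s+1-d}$ rows. This proves \eqref{eq:rows}.

If $d<s$, Theorem~\ref{thm:KW} gives $mL\le(d+1)2^d$, so $N\le aL\le2s2^s$. If $d=s$, then $m\ge s+2$, since otherwise a dual basis $w_1,\dots,w_s\in U$ would give functionals $\ip{\cdot}{w_i}$ with disjoint supports. Hence $mL\le W(s)$. In either case $N\le2W(s)$. For $s\ge6$, (A2) gives $N\le3.1\gamma^{2s}<1.96\gamma^r$, which is false.

For $s=5$, we have $N=323$, $ab\le396$ and $17\le L\le20$. Thus $d=5$ and $a\le2\lfloor170/L\rfloor$. Since $aL\ge323$, the pair $(L,a)$ is $(17,19)$, $(18,18)$ or $(17,20)$. In the first two cases, all row fibers have at least $17$ points. In the third, $b=19$ and all column fibers have $17$ points. After transposing if necessary, there are at least $18$ row fibers, each with at least $17$ points. Since $t=1$, there are at least two blocks. Two row fibers in different blocks have no column in common, so $b\ge34$. This contradicts $ab\le396$.

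\medskip\noindent\emph{Case 3: $s\ge5$ and $2\le t\le s+1$.}
Let $N_1\ge N_2\ge\cdots$ be the sizes of the blocks, and let the $i$th block have $a_i$ rows and $b_i$ columns. Then $N_i\le a_ib_i$, $\sum a_i=a$ and $\sum b_i=b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(\sum_i\sqrt{N_i}\Big)^2\le ab\le W(\rho).
\end{equation}
Since $U+U'$ has codimension $t$, any $t-1$ blocks lie in a hyperplane through $0$. Hence $\sum_{i\ge t}N_i\ge\tau$.

If $t=2$, this gives $N_1<2N/3$. The left side of \eqref{eq:CS} is at least $N^2/N_1\ge2N$ when $N_1\le N/2$. Otherwise it is at least $(\sqrt{N_1}+\sqrt{N-N_1})^2>1.94N$. So it exceeds $3.8\gamma^r$, whereas $W(s+2)\le1.19^2\gamma^{r+2}<3.6\gamma^r$ by (A2).

If $t\ge3$, we use
\[
\sum_i\sqrt{N_i}\ge(t-1)\sqrt{N_{t-1}}+\frac{\tau}{\sqrt{N_{t-1}}}\ge2\sqrt{(t-1)\tau}.
\]
By (A1), $\tau>0.708\gamma^r=0.708\cdot2^{\rho}2^{(s-t)/3}$. Also $W(\rho)\le\frac{129}{128}\rho2^\rho$, because $\rho\ge8$. So \eqref{eq:CS} implies
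\[
2.8\,(t-1)\,2^{(s-t)/3}\le s+t .
\]
The ratio of the left side to the right side increases with $s$, so it suffices to refute this at $s=\max(5,t-1)$. For $t=3,4,5$, the left side exceeds $8.8,\,10.5,\,11$, and the right side is $8,9,10$. For $t\ge6$, the left side exceeds $2.22(t-1)>2t-1$.

\medskip\noindent\emph{Case 4: $s\ge5$ and $t\ge s+2$.}
Now $\rho\ge12$. By \eqref{eq:spread} and \eqref{eq:Lambda},
\[
1.994^2\gamma^{2r}<N^2\le\frac{25}{8}\cdot\frac{4^s}{s+1}\,(1+2^{-11})\rho2^\rho,
\qquad\text{so}\qquad
3.976\cdot2^{(t-s)/3}<3.127\,\frac{s+t}{s+1}.
\]
At $t=s+2$, the left side of the last inequality exceeds $6.3$ and the right side is $6.254$. Their ratio increases with $t$, so this case is impossible as well.
\end{proof}

\subsection{Reduction to the Hyperplane}

We first record Plotkin's count \cite{P}. Suppose that $h\ge1$ distinct rows, or $h$ distinct columns, agree on $X$ outside a set $Y$. Any two of them differ at $\tau$ or more points, and each point distinguishes at most $\lfloor h^2/4\rfloor$ pairs. Hence
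\begin{equation}\label{eq:Plotkin}
|Y|\ge2\tau(1-1/h),\qquad\text{and}\qquad |Y|\ge3\tau/2\ \text{ if } h\ge3,
\end{equation}
where the second bound comes from using only three of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $H=\ker\varphi$, and let $R$ be the radical of the form restricted to $H$. For $v\in R$, both $\ip{v}{\cdot}$ and $\ip{\cdot}{v}$ are multiples of $\varphi$, and the two multipliers determine $v$. So $e:=\dim R\le2$.

Divide $X\cap H$ into \emph{classes} modulo $R$. By (O1), each class has at most $2^e$ points. The classes form a configuration in $H/R$, so by the minimality of $r$ there are at most $F(r-1-e)$ of them. Lemma~\ref{lem:large} gives $|X\cap H|>F(r-1)$. Hence some class has two points, and $e\ge1$.

The difference of the rows or of the columns of these two points is a nonzero multiple of $\varphi$. We can therefore scale $\varphi$ so that it takes only the values $\pm1$ on $T$. Let $T_+$ and $T_-$ be the corresponding parts of $T$, and let $a_\pm$ and $b_\pm$ be their numbers of rows and columns. Put $\epsilon=1$ if both parts are nonempty, and $\epsilon=0$ otherwise. We use two facts, whose undirected versions appear in \cite[Lemma 4]{GMT}.
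\begin{itemize}
\item If a class has two different columns, then the rows of $T_+$ agree at every point of that class, by (O2). The transposed statement also holds.
\item If $\epsilon=1$, the class of $0$ is $\{0\}$, since no nonzero multiple of $\varphi$ is nonnegative on $X$.
\end{itemize}

\noindent\emph{Case 1: $e=2$.}
Let $\sigma$ count the nonzero points of $X\cap H$ whose class has only one column, and let $\sigma'$ count those whose class has only one row. Such classes have at most two points. A class with two points is two short of four and contributes at most $2$ to $\sigma+\sigma'$. A class with one point is three short and contributes at most $2$, and it contributes nothing if it is $\{0\}$. Therefore
\[
N\le4F(r-3)+\tau-\sigma-\sigma'-3\epsilon .
\]
By (A4), we reach a contradiction once we show that
\begin{equation}\label{eq:goal}
\tau-\sigma-\sigma'<3(1+\epsilon).
\end{equation}
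By symmetry, assume that $|T_+|\ge|T_-|$ and $a_+\le b_+$. Then $\tau\le(1+\epsilon)a_+b_+$. The rows of $T_+$ can differ only on $T$ and at the points counted by $\sigma$, and similarly for the columns. So \eqref{eq:Plotkin} gives
\[
\sigma\ge\tau(1-2/a_+),\qquad\sigma'\ge\tau(1-2/b_+).
\]
If $a_+=1$, then $\tau-\sigma'\le2\tau/b_+\le2(1+\epsilon)$. If $a_+\ge3$, the second bound in \eqref{eq:Plotkin} gives $\sigma,\sigma'\ge\tau/2$. In both cases \eqref{eq:goal} holds.

Let $a_+=2$, and let $\theta$ be the difference of the two rows of $T_+$. If $\theta$ is a multiple of $\varphi$, both rows are constant on $T_+$. The columns of $T_+$ then agree on $T_+$, and \eqref{eq:Plotkin} gives $\sigma'\ge\tau(1-2/b_+)+\tau/2$. If $\theta$ is not a multiple of $\varphi$, note that $\theta/\varphi$ takes some value $c\in\{0,\pm1\}$ on at least a third of $T$. Applying \eqref{eq:tau} to $\theta-c\varphi$ gives $\sigma\ge\tau/3$. Either way,
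\[
\tau-\sigma-\sigma'\le\tau\Big(\frac2{b_+}-\frac13\Big)\le(1+\epsilon)\max\Big(0,\,4-\frac{2b_+}3\Big)\le\frac83(1+\epsilon),
\]
which proves \eqref{eq:goal}.

\medskip
In the two remaining cases, $R$ is spanned by one vector $v$. Let $\sigma$ now count the nonzero points that are alone in their class. Then $N\le2F(r-2)-\sigma-\epsilon+\tau$, that is,
\begin{equation}\label{eq:e1}
G(r)+1\le\tau-\sigma-\epsilon .
\end{equation}

\noindent\emph{Case 2: $e=1$ and $v\notin U\cup U'$.}
Both the rows and the columns of $T_+$ agree outside a set of $\sigma+\tau$ points. Assuming $|T_+|\ge\tau/2$, we have $h:=\max(a_+,b_+)\ge\sqrt{\tau/2}$. By \eqref{eq:Plotkin}, Lemma~\ref{lem:large} and (A4),
\[
\tau-\sigma\le2\tau/h\le\sqrt{8\tau}\le\sqrt{8D(r)}<G(r)+1,
\]
which contradicts \eqref{eq:e1}.

\medskip\noindent\emph{Case 3: $e=1$ and $v\in U\cup U'$.}
By symmetry, assume that $v\in U$, $a_+\ge a_-$ and $\ip{\cdot}{v}=\varphi$. Then $s\ge1$, $U\subset H$, and $T_\pm$ are unions of row fibers. Two points of $X$ that are congruent modulo $R$ differ by $\pm v$. Call such points \emph{paired}, and let $p$ be the number of paired points in $T$. By (O2), the rows of $T_+$ agree at all paired points, and they also agree at $0$. So
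\begin{equation}\label{eq:p1}
\sigma+\tau-p\ge2\tau(1-1/a_+).
\end{equation}
The rows of $X\cap H$ vanish on $R$, and their common kernel within $U$ is exactly $R$. By (O1), the image of a row fiber in $E/R$ therefore has at most $2^{s-1}$ points. Counting the image of $T$, we get
\begin{equation}\label{eq:p2}
\tau-p/2\le(1+\epsilon)a_+2^{s-1}.
\end{equation}
Together, \eqref{eq:e1}, \eqref{eq:p1} and \eqref{eq:p2} give
\[
G(r)+1\le(1+\epsilon)2^s-\epsilon-p(1-1/a_+)\le2^{s+1}-1 .
\]
Since $r\ge2s+1$, (A5) forces equality throughout. Thus $r=2s+1$ with $2\le s\le5$, $\epsilon=1$ and $p(1-1/a_+)=0$, and both \eqref{eq:p1} and \eqref{eq:p2} are equalities. For these four ranks, $a_+2^s\le\tau\le D(r)<4\cdot2^s$, so $a_+\le3$. The second bound in \eqref{eq:Plotkin} excludes equality in \eqref{eq:p1} when $a_+=3$.

If $a_+=2$, then $p=0$ and $\sigma=0$. Let $w$ be the difference of two points of $T_+$ with different rows. Then $w\in H\setminus U$, and $\ip{w}{\cdot}$ vanishes on $X\cap H$, hence on $H$. The left kernel of the form on $H/R$ thus contains $(U+\R w)/R$, which has dimension $s$. This is impossible, because the two kernels have equal dimension and meet only in $0$, while $\dim H/R=2s-1$.

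If $a_+=1$, then $\sigma=0$ and $p=\tau=2^{s+1}$. Every nonzero point is paired, and $T_+$ is a row fiber with $2^s$ points. By (O1), the rows have at most $2s$ different nonzero restrictions to $U$. Choose $u_\pm\in T_\pm$, and put $w=u_++u_-$ and $\ell=\ip{w}{\cdot}$. By (O2), $\ell=1$ on $X\setminus\{0\}$. So $\ell(w)=2$, and $\ell$ vanishes on $U$ because it is constant on $T_+$. The space $\{y:\ip{y}{U}=0\}$ has dimension $r-s=s+1$, so it equals $U+\R w$.

Suppose that the rows of $y,y'\in X$ agree on $U$. Then $y-y'\in cw+U$ for some $c$. The two rows differ by $c\ell$, so $c$ is an integer. Also $2c=\ell(y)-\ell(y')\in\{0,\pm1\}$. Hence $c=0$, the rows are equal, and $\ell(y)=\ell(y')$. Taking $y'=0$ shows that no nonzero point has a row vanishing on $U$. The nonzero points therefore have at most $2s$ rows, and $N\le2s\,2^s+1$. But $F(2s+1)=2s\,2^s+2$ for $2\le s\le5$. This last contradiction completes the proof.
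\end{proof}

\begin{remark}\rm
The example of \cite{MGHV} with $r=2$ and $q=3$ is extremal. Parts (ii) and (iii) also apply to the checkerboard signed graphs and the rank-one weighted graphs of \cite[Section 5]{MGHV}, whose similarity matrices differ from $S_k$ by an invertible diagonal congruence.
\end{remark}

\section{Perturbation Analysis}

The perturbation analysis in \cite{MGHV} and the clustering bound in \cite{BNV} assume $r=q$, which is one end of the range in Theorem~\ref{thm:main}. In this section, we show that $r$ dimensions suffice throughout the range. The proof applies a standard low-rank projection argument (see \cite{KV}) to a factor of $S_k$.

\begin{theorem}
Let $A$, $k$ and $r$ be as in Theorem~\ref{thm:main}, and let $\tilde A=A+\Delta$. Suppose that $|\beta|\nu<1$, where $\nu$ is the larger of $\|[A~A^T]\|_2$ and $\|[\tilde A~\tilde A^T]\|_2$, and put
\[
\delta=\frac{\|[\Delta~\Delta^T]\|_2}{(1-|\beta|\nu)^2}.
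\]
Let $\tilde V\tilde V^T$, with $\tilde V\in\R^{n\times r}$, be the truncation of the similarity matrix $\tilde S_k$ of $\tilde A$ to its $r$ largest eigenvalues. Outside a set of at most $128\,r\delta^2/n_{\min}$ nodes, two nodes have the same role if and only if their rows in $\tilde V$ are at distance less than $\frac12\sqrt{n_{\min}}$.
\end{theorem}
\begin{proof}
Let $C_1=[A~A^T]$, $C_{j+1}=C_1\diag(C_j,C_j)$ and $\Phi=[C_1~~\beta C_2~\cdots~\beta^{k-1}C_k]$. Then $S_k=\Phi\Phi^T$, where for $k=\infty$ the rows of $\Phi$ are square summable. Define $\tilde C_j$ and $\tilde\Phi$ in the same way from $\tilde A$. By induction, $\|\tilde C_j-C_j\|_2\le j\nu^{j-1}\|[\Delta~\Delta^T]\|_2$, so $\|\tilde\Phi-\Phi\|_2\le\delta$.

Let $\Pi$ be the orthogonal projector onto the $r$ chosen eigenvectors of $\tilde S_k$. Since $\Phi$ has rank $r$, we have $\|\Pi\tilde\Phi-\tilde\Phi\|_2\le\delta$. So $\Pi\tilde\Phi-\Phi$ has rank at most $2r$ and norm at most $2\delta$, and its squared Frobenius norm is at most $8r\delta^2$. At most $128\,r\delta^2/n_{\min}$ of its rows have norm $\frac14\sqrt{n_{\min}}$ or more. The rows of $\Pi\tilde\Phi$ and of $\tilde V$ have the same Gram matrix, as do those of $\Phi$ and $V$. For all other nodes, the claim follows from Theorem~\ref{thm:main}(i) and the triangle inequality.
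\end{proof}

The bound involves neither $q$ nor the smallest nonzero eigenvalue of $S_k$.

\section{Conclusion and Future Work}

We determined all pairs of a rank $r$ and a number of roles $q$ that occur for the neighborhood pattern similarity matrix of an ideal graph. Once the rank is known, the number of clusters lies between $r$ and $Q(r)$, and no value in this interval can be excluded from the rank alone. Allowing directed edges raises the growth of the maximum from $2^{r/2}$ to $2^{2r/3}$. We also showed that the clusters remain visible in the rank-$r$ factor after a perturbation.

We did not classify the role matrices that attain $Q(r)$. It would also be useful to know the exact maximum for restricted families, such as role graphs without loops or strongly connected role graphs.

\section*{Appendix A}

We prove the numerical estimates used in Section 3. The first values are
\[
\begin{array}{c|rrrrrrrrrr}
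r&5&6&7&8&9&10&11&12&13&14\\\hline
F(r)&18&32&50&80&130&202&322&522&810&1290\\
D(r)&6&14&18&30&50&72&120&200&288&480\\
G(r)&6&8&14&16&30&42&62&118&166&246
\end{array}
\]
We have $\gamma^3=4$, and the definition of $F$ gives
\begin{align*}
F(r+3)+\tfrac23&=4\big(F(r)+\tfrac23\big)&&(r\ge6),\\
D(r+3)&=4D(r)&&(r\ge7),\\
G(r+3)&=4G(r)-2&&(r\ge8).
\end{align*}

\begin{itemize}
\item[(A1)] \emph{For $r\ge6$, $1.994\gamma^r\le F(r)+\frac23\le2.042\gamma^r$. For $r\ge7$, $D(r)\ge0.708\gamma^r$.}

By the recurrences, it suffices to check the first three values of each sequence. This follows from $\gamma^6=16$, $25.39<\gamma^7<25.40$, $40.31<\gamma^8<40.32$ and $\gamma^9=64$.

\item[(A2)] \emph{For $d\ge7$, $W(d)\le(1.19\gamma^d)^2$. For $d\ge6$, $\lfloor\sqrt{W(d)}\rfloor\le1.19\gamma^d$ and $W(d)\le1.55\gamma^{2d}$.}

Indeed, $W(6)=396$, $W(7)=910$, and $W(d+1)/W(d)\le16/7<\gamma^2$ for $d\ge7$.

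\item[(A3)] \emph{For all $s\ge0$, $(s+1)2^s\le F(2s)$.}

Equality holds for $s\le4$. When $s\ge2$ is increased by $3$, the left side grows by a factor of at most $16$ and the right side by a factor of at least $16$.

\item[(A4)] \emph{For $r=5$ and for $r\ge7$,}
\[
F(r)\ge4F(r-3)+2,\qquad 3(D(r)+1)>F(r)+1,\qquad 8D(r)<(G(r)+1)^2 .
\]
The first inequality follows from the definition. The second follows from the table for $r=5$ and from (A1) for $r\ge7$. The third follows from the table for $r\le10$. It passes from $r\ge8$ to $r+3$, because $D$ is multiplied by $4$ and $G+1$ at least doubles.

\item[(A5)] \emph{For $r=5$ and for $r\ge7$, $G(r)+2\ge2^{\lfloor(r+1)/2\rfloor}$, with equality only for $r=5,7,9,11$.}

The table covers $r\le14$. The stronger inequality $G(r)>2^{\lfloor(r+1)/2\rfloor}$ holds for $r=12,13,14$, and the recurrence carries it from $r$ to $r+3$.
\end{itemize}

\end{document}
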